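# Accelerated Basic Inequalities and the Optimal Elapsed Time of First-Order Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic inequality bounds $f(\theta_T)-f(z)$, for the last iterate $\theta_T$ of an algorithm and every reference point $z$, by the decrease in distance to $z$ divided by an elapsed time. Paik, Zhou and Tibshirani proved such inequalities for gradient and mirror descent, with elapsed time linear in the number $T$ of gradient evaluations. We show that the same inequality, under the same assumptions on the loss and the geometry, can be obtained with elapsed time quadratic in $T$. For $L$-smooth convex losses in Euclidean space of high dimension, we determine for every $T$ the exact largest elapsed time that a deterministic first-order algorithm can attain. It is asymptotic to $2T^2/(\varpi^2L)$, where $\varpi$ is the lemniscate constant. For any $\alpha$-strongly convex mirror map, a sine-shaped step size schedule attains $\alpha T^2/(\pi^2L)$. We also prove the inequality at every iterate of FISTA, and for gradient descent without momentum at the optimal order $T^{\log_2(1+\sqrt2)}$. The known early-stopping risk bounds for generalized linear models follow with unchanged constants, in roughly the square root of the number of iterations.

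## 1 Introduction

This paper determines how quickly a first-order algorithm can reach a point that satisfies a basic inequality. Consider minimizing a convex function $f$ over a convex set $\mathcal K$, with proximity measured by a Bregman divergence $D_\phi$. We say that a pair $(\theta_0,\theta_T)$ satisfies the *basic inequality with elapsed time* $\tau>0$, written $\mathrm{BI}(\tau)$, if

$$f(\theta_T)-f(z)\le\frac1\tau\Big(D_\phi(z,\theta_0)-D_\phi(z,\theta_T)\Big)\qquad\text{for all }z\in\mathcal K.\tag{1}$$

Paik et al. (2025, Theorems 1 and 2) proved (1) for gradient and mirror descent, with $\tau$ the sum of the step sizes. They showed that $1/\tau$ acts as a regularization parameter, and deduced results on training dynamics and prediction risk. For $L$-smooth $f$ and $\alpha$-strongly convex $\phi$, their step sizes are at most $\alpha/L$, so that $\tau\le\alpha T/L$.

The usual analysis of acceleration does not improve on this. It gives

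$$f(x_T)-f(z)\le\frac1\tau\Big(D_\phi(z,\theta_0)-D_\phi(z,v_T)\Big),\qquad\tau\asymp\alpha T^2/L,\tag{2}$$

where $x_T$ and $v_T$ are different points. The applications of (1) rely on having the same point on both sides. This is what lets successive runs telescope, and what lets the negative term absorb the noise in a risk bound. We show that one point suffices, and we find the exact price of requiring it.

**Summary of Contributions.**

- *The exact optimum (Section 2.1).* In Euclidean space, we give an algorithm that attains elapsed time $\kappa_T/L$, where $\kappa_T\sim2T^2/\varpi^2\approx0.291\,T^2$. In dimension at least $2T+2$, no deterministic first-order algorithm attains more, for any $T$.
- *General geometry (Section 2.2).* We prove a basic inequality that contains Theorems 1 and 2 of Paik et al. (2025) as special cases, and allows $\tau=(\alpha/L)(T/\pi+1/2)^2$. Each iteration uses one gradient and one mirror step.
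- *Applications (Sections 3 and 4).* We obtain accelerated paths with monotone loss and monotone Bregman distance to every solution. For generalized linear models, the iteration count behind the known risk bounds drops from order $n^{1/2}$ to order $n^{1/4}$.
- *Standard algorithms (Section 5).* Every iterate of FISTA satisfies (1) with $\tau=(T^2+5T+2)/(8L)$. Gradient descent with long steps satisfies it with $\tau\asymp T^{1.2715\ldots}/L$, the best order for predetermined step sizes.

**Related Work.** To our knowledge, earlier versions of (1) for gradient methods that cover all smooth convex losses and all reference points have $\tau=O(T)$. This includes the expanded version of the source paper (Paik et al., 2026). The closest faster results are the s-composable schedules of Grimmer et al. (2024) and the primitive schedules of Zhang and Jiang (2024), which build on the silver step sizes of Altschuler and Parrilo (2025). They give (1) in Euclidean space with $\tau\asymp T^{\log_2(1+\sqrt2)}$ when $z$ is a minimizer. Jeong and Hong (2026) showed that predetermined step sizes alone cannot improve that exponent.

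Inequality (2) goes back to Nesterov (1983). The iteration in Section 2.2 is that of Auslender and Teboulle (2006) and Tseng (2008), with different parameters and a different potential. The extra term in our potential is related to the moving reference points used for last iterates by Zamani and Glineur (2023) and Liu and Zhou (2024).

Section 2.1 follows the performance estimation approach (Drori and Teboulle, 2014; Taylor et al., 2017). Our lower bound uses the resisting oracle of Nemirovski and Yudin (1983) and a smoothed maximum of affine functions, as in Drori (2017). Exact complexity results are known for the objective gap (Kim and Fessler, 2016; Drori, 2017, 2026). The lemniscate constant was introduced to this subject by Kim et al. (2026), in a method for reducing the gradient norm; see also Grimmer et al. (2026). Those criteria differ from (1).

## 2 Basic inequalities with quadratic elapsed time

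**Definitions and notations.** We write $D_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$, and $f^*$ for the convex conjugate of $f$. The *Euclidean case* is $\mathcal K=\mathbb R^d$ and $\phi=\frac12\|\cdot\|_2^2$. The lemniscate constant is

$$\varpi=\int_0^1\frac{du}{\sqrt{u(1-u^2)}}=2.622\ldots$$

A *deterministic first-order algorithm with $T$ queries* is given $\theta_0$, $L$ and $T$. It observes $(f,\nabla f)$ at $T$ adaptively chosen points and then outputs a point. Neither the queries nor the output need lie in the span of the gradients.

### 2.1 The optimal basic inequality in Euclidean space

**Assumption As1** (Euclidean setting). *We are in the Euclidean case, and $f:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient.*

For a parameter $\tau\ge1$ and $u,v\in[0,1]$, define

$$k(u,v)=\tau+u+v-(1+\tau)uv,\qquad m(u)=\sqrt{k(u,u)},\qquad\Gamma(u,v)=k(u,v)-m(u)m(v).$$

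The function $k$ is affine in each argument, so its corner values show that $1\le k\le1+\tau$. The function $m$ is strictly concave. Hence $\Gamma$ is symmetric, smooth, strictly convex in each argument, and zero on the diagonal. The next lemma is proved in Appendix A.

**Lemma 1** (Time grid). *For every $T\ge1$, there are a parameter $\tau=\kappa_T\ge1$ and points $0=s_0<s_1<\dots<s_T=1$ such that*

$$\Gamma(s_t,s_{t+1})=s_{t+1},\qquad0\le t<T.\tag{3}$$

*Moreover, $\kappa_T\ge2T^2/\varpi^2-2$, and $\kappa_T/T^2\to2/\varpi^2$ as $T\to\infty$.*

With this grid and $g_i=\nabla f(\theta_i)/L$, consider the iterates

$$\theta_t=\theta_0-\sum_{i<t}\frac{\Gamma(s_i,s_{t+1})-\Gamma(s_{i+1},s_{t+1})}{s_{t+1}}\,g_i\quad(t<T),\qquad\theta_T=\theta_0-\kappa_T\sum_{i<T}(s_{i+1}-s_i)g_i.\tag{4}$$

Only the two running sums $\sum_i(s_{i+1}-s_i)g_i$ and $\sum_i(m(s_{i+1})-m(s_i))g_i$ need to be stored.

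**Theorem 1** (Optimal basic inequality). *Let $T\ge1$.*

*(a) Under Assumption As1, the iterates (4) satisfy, for all $z\in\mathbb R^d$,*

$$f(\theta_T)-f(z)\le\frac{L}{2\kappa_T}\Big(\|\theta_0-z\|_2^2-\|\theta_T-z\|_2^2\Big).$$

*(b) Let $d\ge2T+2$ and $\tau'>\kappa_T/L$. For every deterministic first-order algorithm with $T$ queries, there is an $f$ satisfying Assumption As1 on which the output violates $\mathrm{BI}(\tau')$.*

Shorter elapsed times are obtained by running (4) with a larger value of $L$. Thus, for $d\ge2T+2$, the attainable times form exactly the interval $(0,\kappa_T/L]$. In particular, $\kappa_T$ is unique.

*Proof of Theorem 1.* Replacing $f$ by $f(\theta_0+\cdot)/L$, we may assume $L=1$ and $\theta_0=0$. Write $\tau=\kappa_T$ and $m_j=m(s_j)$, and note that $m_T=1$. All norms are Euclidean.

*Step 1: Two reformulations.* Let $x\in\mathbb R^d$, $\tau'>0$ and $\bar g=-x/\tau'$. Maximizing over $z$ shows that $(0,x)$ satisfies $\mathrm{BI}(\tau')$ if and only if

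$$f(x)+f^*(\bar g)+\frac{\tau'}2\|\bar g\|^2\le0.\tag{5}$$

Next, take any vectors $g_0,\dots,g_T$, and put $\Delta_j=g_j-g_{j-1}$ with $g_{-1}=0$. For $0=u_0\le\dots\le u_T=1$, let

$$\bar g=\sum_{j<T}(u_{j+1}-u_j)g_j=\sum_{j\le T}(1-u_j)\Delta_j.$$

Since $k(u,v)=1+\tau(1-u)+\tau(1-v)-(1+\tau)(1-u)(1-v)$, we have

$$\sum_{i,j=0}^Tk(u_i,u_j)\langle\Delta_i,\Delta_j\rangle=\|g_T\|^2+2\tau\langle g_T,\bar g\rangle-(1+\tau)\|\bar g\|^2.\tag{6}$$

*Step 2: Proving part (a).* Take $g_j=\nabla f(\theta_j)$ and $u_j=s_j$, so that $\theta_T=-\tau\bar g$. By (3) and summation by parts, the first formula in (4) reads

$$s_{t+1}(\theta_t-g_t)=-\sum_{i\le t}\Gamma(s_i,s_{t+1})\Delta_i,\qquad0\le t<T.$$

Because $f$ is convex and 1-smooth, $\psi=f^*-\frac12\|\cdot\|^2$ is convex and $\theta_t-g_t\in\partial\psi(g_t)$. Jensen's inequality and the subgradient inequality give

$$\begin{aligned}\psi(\bar g)-\psi(g_T)&\le\sum_{t<T}s_{t+1}\big(\psi(g_t)-\psi(g_{t+1})\big)\le-\sum_{t<T}s_{t+1}\langle\theta_t-g_t,\Delta_{t+1}\rangle\\&=\frac12\sum_{i,j=0}^T\Gamma(s_i,s_j)\langle\Delta_i,\Delta_j\rangle\\&=\frac12\|g_T\|^2+\tau\langle g_T,\bar g\rangle-\frac{1+\tau}2\|\bar g\|^2-\frac12\Big\|\sum_{j=0}^Tm_j\Delta_j\Big\|^2,\end{aligned}$$

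where the last line uses (6). Fenchel's equality gives $f(\theta_T)=-\tau\langle g_T,\bar g\rangle-\psi(g_T)-\frac12\|g_T\|^2$. Therefore

$$f(\theta_T)+f^*(\bar g)+\frac\tau2\|\bar g\|^2\le-\frac12\Big\|\sum_{j=0}^Tm_j\Delta_j\Big\|^2\le0.$$

By (5), this proves (a). The remaining steps prove (b), for a fixed $\tau'>\tau$.

*Step 3: Choosing weights.* For $0\le j<T$, put

$$A_j=-\partial_1\Gamma(s_j,s_{j+1}),\qquad B_j=\partial_2\Gamma(s_j,s_{j+1})-1.$$

Recall that $\Gamma$ is strictly convex in each argument and vanishes on the diagonal. By (3), both $A_j$ and $B_j+1$ therefore exceed $s_{j+1}/(s_{j+1}-s_j)\ge1$. So we can define positive weights by $a_0=1$ and $a_jA_j=a_{j-1}B_{j-1}$ for $1\le j<T$. Let

$$Q_j(u,v)=\frac{m_{j+1}}{2m_j}k(u,u)+\frac{m_j}{2m_{j+1}}k(v,v)-k(u,v)+v.$$

The quadratic part of $Q_j$ is $-(1+\tau)(m_{j+1}u-m_jv)^2/(2m_jm_{j+1})$, so $Q_j$ is concave. At $(s_j,s_{j+1})$, its value is zero and its gradient is $(A_j,-B_j)$. Consequently, whenever $u_0=0$ and $u_T=1$,

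$$\sum_{j<T}a_jQ_j(u_j,u_{j+1})\le\sum_{j<T}a_j\big[A_j(u_j-s_j)-B_j(u_{j+1}-s_{j+1})\big]=0.\tag{7}$$

*Step 4: Constructing the hard function.* Put $\sigma_j=\sqrt{a_jm_jm_{j+1}}$ for $j<T$, and choose $\sigma_T>0$ with

$$\sigma_T^2<(1-\tau/\tau')\,\sigma_{T-1}^2.\tag{8}$$

For orthonormal vectors $e_0,\dots,e_T$, to be chosen in Step 5, define

$$\Delta_j=\frac{\sigma_je_j-\sigma_{j-1}e_{j-1}}{m_j},\qquad g_j=\sum_{i\le j}\Delta_i,\qquad b_j=\sum_{i=j}^{T-1}a_i,$$

where $\sigma_{-1}e_{-1}=0$. The $g_j$ are linearly independent, and

$$\langle\Delta_{j+1},g_j\rangle=-a_j,\qquad\langle\Delta_{j+1},g_i\rangle=0\quad(i<j).\tag{9}$$

For a probability vector $\lambda$ on $\{0,\dots,T\}$, write $g_\lambda=\sum_j\lambda_jg_j$ and $b_\lambda=\sum_j\lambda_jb_j$. Define $F(g_\lambda)=\frac12\|g_\lambda\|^2-b_\lambda$, and set $F=+\infty$ outside the convex hull of the $g_j$. This function is closed and 1-strongly convex. Hence

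$$f(x):=F^*(x)=\max_\lambda\Big\{\langle g_\lambda,x\rangle+b_\lambda-\tfrac12\|g_\lambda\|^2\Big\}\tag{10}$$

is convex and 1-smooth, with $f^*=F$. Its gradient is $g_\lambda$ at the maximizing $\lambda$.

*Step 5: Hiding the last direction.* Suppose that $x$ is orthogonal to $e_i,\dots,e_T$. Let $\lambda$ maximize (10) among vectors supported on $\{0,\dots,i\}$. The partial derivatives of the objective at $\lambda$ are $P_j=\langle g_j,x-g_\lambda\rangle+b_j$. For $i\le j<T$, (9) gives

$$P_{j+1}-P_j=(\lambda_j-1)a_j\le0.$$

So $\lambda$ satisfies the optimality conditions on the whole simplex. It follows that $f(x)$ and $\nabla f(x)$ can be computed from $e_0,\dots,e_i$ alone.

Denote the algorithm's queries by $x_0,\dots,x_{T-1}$ and its output by $x_T$. When $x_i$ is announced, choose a unit vector $e_i$ orthogonal to $x_0,\dots,x_i$ and to $e_0,\dots,e_{i-1}$. This is possible because $d\ge2T+2$. If $i<T$, answer the query using the restricted maximum. By the preceding paragraph, all answers agree with the final function $f$. Moreover, $x_T\perp e_T$.

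*Step 6: Deriving a contradiction.* Suppose that (5) holds for $x=x_T$. Then $F(\bar g)<\infty$, so $\bar g=g_\lambda$ for some $\lambda$. Since $\bar g\perp e_T$, we have $\lambda_T=0$. Put $u_j=\sum_{i<j}\lambda_i$, and define

$$V=F(g_T)-F(\bar g),\qquad W=\tfrac12\|\bar g\|^2-\langle g_T,\bar g\rangle.$$

Substituting $f(x_T)\ge\langle g_T,x_T\rangle-F(g_T)$ into (5) gives $\tau'W\le V$.

By (9), $F(g_{j+1})-F(g_j)=\frac12\|\Delta_{j+1}\|^2$. Convexity of $F$ and $\lambda_T=0$ then give

$$V\ge F(g_T)-F(g_{T-1})\ge\sigma_{T-1}^2/2.$$

Finally, $b_\lambda=\sum_{j<T}a_ju_{j+1}$. Apply (6), expand in the basis $e_0,\dots,e_T$, and use (7):

$$V-\tau W=\frac12\sum_{i,j}k(u_i,u_j)\langle\Delta_i,\Delta_j\rangle+\sum_{j<T}a_ju_{j+1}=\sum_{j<T}a_jQ_j(u_j,u_{j+1})+\frac{\sigma_T^2}2\le\frac{\sigma_T^2}2.$$

These three bounds imply

$$(1-\tau/\tau')\,\sigma_{T-1}^2/2\le(1-\tau/\tau')V\le V-\tau W\le\sigma_T^2/2,$$

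which contradicts (8). □

The first values are $\kappa_1=1$, $\kappa_2\approx3.38$ and $\kappa_3\approx6.34$, compared with $1$, $2$ and $3$ in Paik et al. (2025). If one asks only for $f(\theta_T)-f(z)\le\|\theta_0-z\|_2^2/(2\tau)$ at a minimizer $z$, the optimal time is asymptotic to $T^2/(2L)$ (Kim and Fessler, 2016; Drori, 2017). The full basic inequality therefore costs an asymptotic factor of exactly $\varpi/2\approx1.31$ in gradient evaluations.

### 2.2 An accelerated basic inequality for mirror descent

The preceding proof depends on the inner product. We now give a different argument that works under the mirror descent assumptions of Paik et al. (2025).

**Assumption As2** (Mirror setting). *The sets $\mathcal K\subseteq\Omega\subseteq\mathbb R^d$ are closed and convex with nonempty interior, and $\theta_0\in\mathcal U:=\mathcal K\cap\operatorname{int}(\Omega)$. The function $\phi$ is continuous and of Legendre type on $\Omega$, and $\alpha$-strongly convex on $\mathcal K$ for a norm $\|\cdot\|$. The function $f$ is convex on $\mathcal K$, differentiable on $\operatorname{int}(\Omega)$, and $L$-smooth on $\mathcal U$ for the same norm.*

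For the probability simplex, interiors are taken relative to its affine hull. Given step sizes $\eta_t>0$, weights $\gamma_t\in(0,1]$ and $x_0=\theta_0$, consider

$$\begin{aligned}y_t&=(1-\gamma_t)x_t+\gamma_t\theta_t,\\\theta_{t+1}&=\operatorname*{arg\,min}_{\theta\in\mathcal K}\big\{\eta_t\langle\nabla f(y_t),\theta\rangle+D_\phi(\theta,\theta_t)\big\},\\x_{t+1}&=(1-\gamma_t)x_t+\gamma_t\theta_{t+1}.\end{aligned}\tag{11}$$

We use two standard facts. First, the mirror step stays in the convex set $\mathcal U$, and hence so do all three sequences. Second, for every $u\in\mathcal K$,

$$D_\phi(u,\theta_{t+1})-D_\phi(u,\theta_t)\le\eta_t\langle\nabla f(y_t),u-\theta_{t+1}\rangle-D_\phi(\theta_{t+1},\theta_t).\tag{12}$$

See Lemmas A4 and A5 of Paik et al. (2025), whose proofs do not depend on where the gradient is evaluated.

**Theorem 2** (Accelerated basic inequality for mirror descent). *Under Assumption As2, consider (11), and write $\tau_t=\sum_{i<t}\eta_i$. In each of the following cases, for all $z\in\mathcal K$,*

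$$f(\theta_T)-f(z)\le\frac1{\sum_{t=0}^{T-1}\eta_t}\Big(D_\phi(z,\theta_0)-D_\phi(z,\theta_T)\Big).$$

*(a) (General parameters.) With $r_t=\gamma_t\tau_{t+1}/\eta_t-1$ for $t<T$ and $r_T=0$,*

$$\gamma_{T-1}=1,\qquad\gamma_t\eta_t\le\alpha/L,\qquad(1-\gamma_t)r_{t+1}\le r_t\qquad(0\le t<T).$$

*(b) (Large steps.) For $0\le t<T$,*

$$\eta_t^2\le\frac\alpha L\cdot\frac{\tau_{t+1}(\tau_T-\tau_t)}{\tau_T},\qquad\gamma_t=\frac{\eta_t\tau_T}{\tau_{t+1}(\tau_T-\tau_t)}.$$

*(c) (Sine schedule.) The weights are as in (b) and, for some $0<\tau\le(\alpha/L)(T/\pi+1/2)^2$,*

$$\eta_t=\tau\sin\Big(\frac\pi{2T}\Big)\sin\Big(\frac{(2t+1)\pi}{2T}\Big).$$

*In this case $\tau_T=\tau$.*

When $\gamma_t\equiv1$, iteration (11) is ordinary mirror descent and condition (a) reduces to $\eta_t\le\alpha/L$. This recovers Theorems 1 and 2 of Paik et al. (2025).

*Proof of Theorem 2.* Assume (a). Backward induction gives $r_t\ge0$. Write $g=\nabla f(y_t)$, and define

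$$R_t=D_\phi(z,\theta_t)+r_tD_\phi(x_t,\theta_t),\qquad v_t=\tau_{t+1}x_{t+1}-\tau_tx_t-\eta_tz.$$

*Step 1: Tracking two reference points.* Convexity of $D_\phi$ in its first argument gives

$$r_{t+1}D_\phi(x_{t+1},\theta_{t+1})\le r_{t+1}(1-\gamma_t)D_\phi(x_t,\theta_{t+1})\le r_tD_\phi(x_t,\theta_{t+1}).$$

The definition of $r_t$ gives $\eta_t(1+r_t)=\gamma_t\tau_{t+1}$ and $\eta_tr_t=\tau_t-(1-\gamma_t)\tau_{t+1}$. Hence

$$\eta_t\big(z+r_tx_t-(1+r_t)\theta_{t+1}\big)=-v_t.$$

Adding (12) at $u=z$ to $r_t$ times (12) at $u=x_t$, we obtain

$$R_{t+1}-R_t\le-\langle g,v_t\rangle-(1+r_t)D_\phi(\theta_{t+1},\theta_t).$$

*Step 2: Tracking the objective.* Bound $f(x_{t+1})$ from above by smoothness at $y_t$. Bound $f(x_t)$ and $f(z)$ from below by convexity at $y_t$. Since $x_{t+1}-y_t=\gamma_t(\theta_{t+1}-\theta_t)$,

$$\tau_{t+1}f(x_{t+1})-\tau_tf(x_t)-\eta_tf(z)\le\langle g,v_t\rangle+\frac{L\tau_{t+1}\gamma_t^2}2\|\theta_{t+1}-\theta_t\|^2.$$

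Here $L\tau_{t+1}\gamma_t^2=L\gamma_t\eta_t(1+r_t)\le\alpha(1+r_t)$. By strong convexity, the last term is at most $(1+r_t)D_\phi(\theta_{t+1},\theta_t)$.

*Step 3: Summing over iterations.* Steps 1 and 2 show that $\tau_t(f(x_t)-f(z))+R_t$ is non-increasing. Its initial value is $D_\phi(z,\theta_0)$. Since $\gamma_{T-1}=1$, we have $x_T=\theta_T$, which proves case (a).

*Step 4: Verifying the schedules.* In case (b), for $t<T$,

$$r_t=\frac{\tau_t}{\tau_T-\tau_t},\qquad1-\gamma_t=\frac{\tau_t(\tau_T-\tau_{t+1})}{\tau_{t+1}(\tau_T-\tau_t)}\in[0,1).$$

Thus $\gamma_{T-1}=1$, and $(1-\gamma_t)r_{t+1}=r_t$ for $t\le T-2$. The bound on $\eta_t^2$ says that $\gamma_t\eta_t\le\alpha/L$. So (a) applies.

In case (c), put $\omega=\pi/(2T)$. Then $\tau_t=\tau\sin^2(t\omega)$, and

$$\frac{\tau_{t+1}(\tau-\tau_t)}\tau=\tau\sin^2((t+1)\omega)\cos^2(t\omega)=\frac\tau4\big(\sin\omega+\sin((2t+1)\omega)\big)^2.$$

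Therefore

$$\gamma_t\eta_t=4\tau\Big(\frac1{\sin\omega}+\frac1{\sin((2t+1)\omega)}\Big)^{-2}\le\frac{4\tau}{(2T/\pi+1)^2}\le\frac\alpha L,$$

and (b) applies. □

Classical acceleration corresponds to $r_t\equiv0$, which leaves $x_T$ and $\theta_T$ apart and yields (2). The growing weight $r_t$ allows the two sequences to merge. The Euclidean case satisfies Assumption As2, so by Theorem 1(b), no result of this generality can improve the time in (c) by an asymptotic factor larger than $2\pi^2/\varpi^2<2.88$.

## 3 Application: Training dynamics

Basic inequalities can be chained, which removes the need to fix $T$ in advance. Put $\vartheta_0=\theta_0$. Obtain the checkpoint $\vartheta_{j+1}$ from $\vartheta_j$ by running the sine schedule with $T=2^j$ and $\tau=\alpha4^j/(\pi^2L)$. The following is an accelerated counterpart of Corollaries 1 and 2 in Paik et al. (2025).

**Corollary 1** (Accelerated path). *Under Assumption As2, the following hold.*

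*(a) (No fixed horizon.) After $N\ge1$ gradient evaluations, the latest checkpoint $\vartheta_j$ is such that $(\theta_0,\vartheta_j)$ satisfies $\mathrm{BI}(\tau)$ with*

$$\tau=\frac{\alpha(4^j-1)}{3\pi^2L}\ge\frac{\alpha N^2}{12\pi^2L}.$$

*(b) (Monotonicity.) The values $f(\vartheta_j)$ are non-increasing and tend to $\inf_{\mathcal K}f$. For every minimizer $s$, the sequence $D_\phi(s,\vartheta_j)$ is non-increasing.*

*(c) (Ridge envelope.) In the Euclidean case, with $\tau$ as in (a),*

$$f(\vartheta_j)+\frac1{4\tau}\|\vartheta_j-\theta_0\|_2^2\le\min_z\Big[f(z)+\frac1\tau\|z-\theta_0\|_2^2\Big].$$

*Proof.* Taking $z=\vartheta_i$ in the inequality for stage $i$ gives $f(\vartheta_{i+1})\le f(\vartheta_i)$. For each $i<j$, multiply that stage's inequality by its elapsed time and replace $f(\vartheta_{i+1})$ by $f(\vartheta_j)$. Summing gives $\mathrm{BI}(\tau)$. Since $N\le2^{j+1}-2$, we have $4^j-1\ge N^2/4$, proving (a).

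The limit in (b) follows from (a), and the distance claim follows by taking $z=s$ in each stage. For (c), combine (a) with $\|\vartheta_j-z\|_2^2\ge\frac12\|\vartheta_j-\theta_0\|_2^2-\|z-\theta_0\|_2^2$. □

## 4 Application: GLMs with accelerated early stopping

Let $X\in\mathbb R^{n\times d}$ be fixed, and let $Y$ have independent coordinates and mean $\mu$. For a convex cumulant function $A$, the loss and prediction risk of the generalized linear model (GLM) are

$$\ell(\theta)=\frac1n\Big(-Y^\top X\theta+\sum_{i=1}^nA\big((X\theta)_i\big)\Big),\qquad\mathrm{Risk}(\theta)=\ell(\theta)+\langle\xi,\theta\rangle,$$

where $\xi=X^\top(Y-\mu)/n$. The model may be misspecified. Write $\widehat\Sigma=X^\top X/n$.

**Corollary 2** (Risk bounds). *Suppose Assumption As2 holds for $f=\ell$. For any $\tau>0$, run the sine schedule with $T=\lceil\pi\sqrt{L\tau/\alpha}\,\rceil$. Then, for all $z\in\mathcal K$,*

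$$\mathrm{Risk}(\theta_T)-\mathrm{Risk}(z)\le\frac\tau{2\alpha}\|\xi\|_*^2+\frac1\tau D_\phi(z,\theta_0).\tag{13}$$

*Suppose also that each $Y_i-\mu_i$ is sub-Gaussian with parameter $\sigma^2$, and let $b,\delta>0$. Each of the following holds with probability at least $1-e^{-\delta}$.*

*(i) (Ridge geometry.) Let $\phi=\frac12\|\cdot\|_2^2$ and $\theta_0=0$, and let $\mathcal K$ be $\mathbb R^d$ or the centered ball of radius $b$. With $C=\operatorname{tr}\widehat\Sigma+2\|\widehat\Sigma\|_F\sqrt\delta+2\|\widehat\Sigma\|_{\mathrm{op}}\delta$ and $\tau=(b/\sigma)\sqrt{n/C}$,*

$$\mathrm{Risk}(\theta_T)-\inf_{\|z\|_2\le b}\mathrm{Risk}(z)\le b\sigma\sqrt{C/n}.$$

*(ii) (KL geometry.) Let $\phi$ be the negative entropy on the simplex, with the $\ell_1$ norm and uniform $\theta_0$. Assume the columns of $X$ have Euclidean norm at most $\sqrt n$. With $C=\log(2d)+\delta$ and $\tau=\sigma^{-1}\sqrt{nb/C}$,*

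$$\mathrm{Risk}(\theta_T)-\inf_{D_{\mathrm{KL}}(z,\theta_0)\le b}\mathrm{Risk}(z)\le2\sigma\sqrt{bC/n}.$$

*Proof.* We follow the argument of Paik et al. (2025, Proposition 12). Young's inequality and strong convexity give

$$\langle\xi,\theta_T-z\rangle\le\frac\tau{2\alpha}\|\xi\|_*^2+\frac1\tau D_\phi(z,\theta_T).$$

Adding the inequality of Theorem 2(c) proves (13).

In both special cases $\alpha=1$. For (i), the tail bound of Hsu et al. (2012) gives $\|\xi\|_2^2\le\sigma^2C/n$ with the stated probability. For (ii), a union bound gives $\|\xi\|_\infty^2\le2\sigma^2C/n$. Substituting into (13) completes the proof. □

**Comparison with existing literature.** These bounds, including their constants, are those of Propositions 4 and 8 in Paik et al. (2025). Those results require at least $L\tau$ iterations, while Corollary 2 uses $\lceil\pi\sqrt{L\tau}\,\rceil$. Square-root savings are familiar for least squares, where spectral arguments apply (Pagliana and Rosasco, 2019; Sheng and Ali, 2022), and in stochastic approximation with fresh samples (Lan, 2012). Here the bound (13) holds for each realized data set and every geometry in Assumption As2, and acceleration leaves its constants unchanged.

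## 5 Basic inequalities for other algorithms

### 5.1 Nesterov's method and FISTA

Let $f=g+h$, where $g:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $h$ is proper, closed and convex. With $\theta_{-1}=\theta_0$, a standard form of FISTA (Beck and Teboulle, 2009; Tseng, 2008) is

$$y_t=\theta_t+\beta_t(\theta_t-\theta_{t-1}),\qquad\theta_{t+1}=\mathrm{Prox}_{\eta h}\big(y_t-\eta\nabla g(y_t)\big),\tag{14}$$

where $\beta_0=0$ and $\beta_t=(t-1)/(t+2)$ for $t\ge1$. For $h=0$, this is Nesterov's method.

**Theorem 3** (Basic inequality for FISTA). *For $\eta\in(0,1/L]$, every $T\ge1$ and every $z\in\operatorname{dom}h$, the iterates (14) satisfy*

$$f(\theta_T)-f(z)\le\frac4{\eta(T^2+5T+2)}\Big(\|\theta_0-z\|_2^2-\|\theta_T-z\|_2^2\Big).$$

*Proof.* Write $H_t=\frac12\|\theta_t-z\|_2^2$ and $\delta_t=\frac12\|\theta_t-\theta_{t-1}\|_2^2$.

*Step 1: One-step bounds.* The proximal gradient inequality (Beck and Teboulle, 2009, Lemma 2.3) states that

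$$\eta\big(f(\theta_{t+1})-f(u)\big)\le\tfrac12\|y_t-u\|_2^2-\tfrac12\|\theta_{t+1}-u\|_2^2.$$

Taking $u=z$, and then $u=\theta_t$ for $t\ge1$, gives two familiar estimates (Alvarez and Attouch, 2001; Chambolle and Dossal, 2015):

$$\eta\big(f(\theta_{t+1})-f(z)\big)\le(H_t-H_{t+1})-\beta_t(H_{t-1}-H_t)+\beta_t(1+\beta_t)\delta_t,\tag{15}$$

$$\eta\big(f(\theta_{t+1})-f(\theta_t)\big)\le\beta_t^2\delta_t-\delta_{t+1}.\tag{16}$$

*Step 2: Weighted summation.* Define

$$q_t=1-\frac{t(t+1)}{T(T+1)},\qquad c_t=\frac{t+2}2q_t,\qquad C_t=\sum_{i<t}c_i.$$

Then $c_T=0$, $c_t-\beta_{t+1}c_{t+1}=1$ for $t<T$, and $C_T=(T^2+5T+2)/8$. Sum $c_t$ times (15) over $0\le t<T$ and $C_t$ times (16) over $1\le t<T$. Dropping the term $-C_{T-1}\delta_T$, we get

$$\eta C_T\big(f(\theta_T)-f(z)\big)\le H_0-H_T+\sum_{t=1}^{T-1}\Big[\beta_t(1+\beta_t)c_t+\beta_t^2c_{t-1}-(1-\beta_t^2)C_{t-1}\Big]\delta_t.$$

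*Step 3: Checking the remainder.* Since $q_t$ decreases, $C_{t-1}\ge q_{t-1}(t-1)(t+2)/4$. Also $\beta_tc_{t-1}\le tq_{t-1}/2$ and $1-\beta_t^2=3(2t+1)/(t+2)^2$. So the bracket is at most

$$\beta_tq_{t-1}\Big(\frac{2t+1}2+\frac t2-\frac{3(2t+1)}4\Big)=-\frac{\beta_tq_{t-1}}4\le0.\qquad\square$$

No other elapsed time is possible for this algorithm. Indeed, for a nonconstant linear $f$, inequality (1) forces $\theta_T=\theta_0-\tau\nabla f$, which determines $\tau$.

### 5.2 Gradient descent with long steps

The linear bound can also be beaten with the plain update $\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t)$. Let $\rho=1+\sqrt2$. The silver schedules of Altschuler and Parrilo (2025) are defined by taking $S_0$ empty and $S_{j+1}=(S_j,\,1+\rho^{j-1},\,S_j)$. The schedule $S_j$ has length $2^j-1$ and sum $\rho^j-1$. We show that two initial short steps extend its known guarantee from minimizers to all reference points.

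**Theorem 4** (Basic inequality with long steps). *Under Assumption As1, let $j\ge2$ and $T=2^j+1$. Gradient descent with step sizes $(1,1,S_j)/L$ satisfies $\mathrm{BI}(\tau)$ with*

$$\tau=\sum_{t<T}\eta_t=\frac{(T-1)^{\log_2\rho}+1}L.$$

The proof is in Appendix B. Jeong and Hong (2026, Theorem 1.1) show that every predetermined schedule of length $T$ has

$$\sup\frac{2\big(f(\theta_T)-f(\theta^*)\big)}{L\|\theta_0-\theta^*\|_2^2}\ge cT^{-\log_2\rho},$$

where $c>0$ is absolute. The supremum is over all dimensions, convex $L$-smooth functions $f$ with minimizer $\theta^*$, and $\theta_0\ne\theta^*$. Taking $z=\theta^*$ in (1) shows that the order in Theorem 4 is optimal for such schedules.

## 6 Discussion

A basic inequality with elapsed time $\tau$ can be reached in $\lceil\pi\sqrt{L\tau/\alpha}\,\rceil$ gradient evaluations, and this order is optimal. Any conclusion that uses only (1) for the final point is therefore available at that cost.

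Our exact result concerns deterministic algorithms for unconstrained Euclidean problems with $d\ge2T+2$. Over all geometries in Assumption As2, the best leading constant lies between $1/\pi^2$ and $2/\varpi^2$, and we have not determined it. Theorems 1 and 2 also use the horizon $T$. Corollary 1 and Theorem 3 remove that dependence at the cost of a constant factor, and the best horizon-free constant remains open.

## A Regarding Section 2: Proof of Lemma 1

Direct expansion gives

$$\Gamma(u,v)\big(2k(u,v)-\Gamma(u,v)\big)=k(u,v)^2-k(u,u)k(v,v)=(1+\tau+\tau^2)(u-v)^2.\tag{17}$$

In particular, $0\le\Gamma\le k$.

**Existence.** By strict convexity, $\Gamma(\cdot,v)$ decreases strictly to zero on $[0,v]$. Hence $|\Gamma(\cdot,v)-v|$ has a unique minimizer $M_\tau(v)$ on $[0,v]$. By uniqueness and compactness, $M_\tau(v)$ is jointly continuous in $(\tau,v)$. We have $\Gamma(M_\tau(v),v)\le v$, with equality whenever $M_\tau(v)>0$.

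Define $s_T(\tau)=1$ and $s_t(\tau)=M_\tau(s_{t+1}(\tau))$, and put $p_t=s_{t+1}-s_t$. By (17),

$$p_t^2\le\frac{2(1+\tau)}{1+\tau+\tau^2}\le\frac2\tau.\tag{18}$$

The set $Z=\{\tau\ge1:s_0(\tau)=0\}$ is closed. It contains $1$, because $\Gamma(0,1)=1$ when $\tau=1$. By (18), it is bounded above by $2T^2$. Let $\kappa_T=\max Z$.

For $\tau>\kappa_T$, every $s_t(\tau)$ is positive, so all the equalities (3) hold. Then (17) and $2k-\Gamma\ge1$ give

$$(1+\tau+\tau^2)p_t^2\ge s_{t+1}\ge p_t,\qquad s_{t+1}>0.$$

Hence $p_t\ge1/(1+\tau+\tau^2)$. Letting $\tau\downarrow\kappa_T$ yields a strictly increasing grid with $s_0=0$ that satisfies (3).

**Growth.** Now let $\tau=\kappa_T$. Equations (3) and (17) give $(1+\tau+\tau^2)p_t^2=2\tau w_t$, where

$$w_t=s_{t+1}(1-s_ts_{t+1})+\frac{s_{t+1}\big(s_{t+1}+2s_t(1-s_{t+1})\big)}{2\tau}.$$

The second term lies in $[0,1/\tau]$. Summing over $t$,

$$T\sqrt{\frac{2\tau}{1+\tau+\tau^2}}=\sum_{t<T}\frac{p_t}{\sqrt{w_t}}.\tag{19}$$

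The function $J(u)=(u(1-u^2))^{-1/2}$ is convex on $(0,1)$, with integral $\varpi$. The midpoint $\bar s$ of $[s_t,s_{t+1}]$ satisfies $\bar s\le s_{t+1}$ and $\bar s^2\ge s_ts_{t+1}$. Therefore

$$\frac{p_t}{\sqrt{w_t}}\le p_tJ(\bar s)\le\int_{s_t}^{s_{t+1}}J(u)\,du.$$

So (19) is at most $\varpi$. This gives $\tau+1+1/\tau\ge2T^2/\varpi^2$, and hence $\kappa_T\ge2T^2/\varpi^2-2$.

In particular $\kappa_T\to\infty$, and by (18) the mesh of the grid tends to zero. The step function equal to $w_t^{-1/2}$ on $[s_t,s_{t+1})$ thus converges pointwise to $J$ on $(0,1)$. By Fatou's lemma, the lower limit of (19) is at least $\varpi$. Hence (19) tends to $\varpi$, and $\kappa_T/T^2\to2/\varpi^2$. □

## B Regarding Section 5: Proof of Theorem 4

Assume $L=1$. All norms are Euclidean. Write $g_z=\nabla f(z)$, $z^+=z-g_z$ and $f^+(z)=f(z)-\frac12\|g_z\|^2$. We use the standard inequality for convex 1-smooth functions,

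$$f(z)\ge f(u)+\langle g_u,z-u\rangle+\tfrac12\|g_z-g_u\|^2.\tag{20}$$

The next lemma restates, for an arbitrary reference point, the silver certificate of Grimmer et al. (2024) and Zhang and Jiang (2024). We include a proof for completeness.

**Lemma B1.** *Suppose gradient descent with schedule $S_j$ maps $x$ to $w$. Put $K=\rho^j$ and $c=K(K-1)/2$. Then, for all $z$,*

$$(K-1)\big(f(w)-f^+(z)\big)+c\|g_w\|^2\le\tfrac12\|x-z^+\|^2-\tfrac12\|w-z^+\|^2.$$

*Proof.* The case $j=0$ is trivial. Assume the claim for $j$, and put $\nu=K/\rho$ and $\mu=1+\nu$. The three parts of $S_{j+1}$ map $x$ to $u$, then $u$ to $u'=u-\mu g_u$, and then $u'$ to $w$. Let $H(\cdot)=\frac12\|\cdot-z^+\|^2$. For the middle step, (20) gives

$$\mu\big(f(u)-f^+(z)\big)-\tfrac{\mu\nu}2\|g_u\|^2\le H(u)-H(u').$$

Add the induction hypothesis for both halves, and write $E=f(u)-f(w)$:

$$(\rho K-1)\big(f(w)-f^+(z)\big)+(K+\nu)E+\big(c-\tfrac{\mu\nu}2\big)\|g_u\|^2+c\|g_w\|^2\le H(x)-H(w).\tag{21}$$

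Put $v=u'-w$. Apply the hypothesis to the second half with reference points $u$ and $w$, and apply (20) to $u$ and $w$ in both orders:

$$\begin{aligned}(K-1)E&\ge\tfrac{K-1}2\|g_u\|^2+c\|g_w\|^2+\nu\langle g_u,v\rangle+\tfrac12\|v\|^2,\\0&\ge\big(\tfrac{K-1}2+c\big)\|g_w\|^2-\langle g_w,v\rangle-\tfrac12\|v\|^2,\\E&\ge\langle g_w,\mu g_u+v\rangle+\tfrac12\|g_u-g_w\|^2,\\-E&\ge-\langle g_u,\mu g_u+v\rangle+\tfrac12\|g_u-g_w\|^2.\end{aligned}$$

Summing with weights $1,1,1,\nu$ gives

$$(K-\nu)E\ge\big(\tfrac{K+\nu}2-\mu\nu\big)\|g_u\|^2+\big(2c+\tfrac{K+\nu}2\big)\|g_w\|^2.$$

Substitute this into (21), using $K+\nu=\rho(K-\nu)$ and $\rho^2=2\rho+1$. The coefficient of $\|g_u\|^2$ becomes zero, and that of $\|g_w\|^2$ becomes $\rho K(\rho K-1)/2$. This is the claim for $j+1$. □

*Proof of Theorem 4.* Apply Lemma B1 with $x=\theta_2$ and $w=\theta_T$. Put $s=\rho^j-1\ge2$ and $v=\theta_2-\theta_T$. Since $\langle g_z,v\rangle-\frac s2\|g_z\|^2\le\|v\|^2/(2s)$, we get

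$$s\big(f(\theta_T)-f(z)\big)\le\tfrac12\|\theta_2-z\|^2-\tfrac12\|\theta_T-z\|^2+\frac{\|v\|^2}{2s}.$$

Taking $z=\theta_2$ and using $s\ge2$ gives

$$2\big(f(\theta_T)-f(\theta_2)\big)\le-\frac{\|v\|^2}{2s}.$$

By Theorem 2(a) with $\gamma_t\equiv1$, the two initial steps satisfy

$$2\big(f(\theta_2)-f(z)\big)\le\tfrac12\|\theta_0-z\|^2-\tfrac12\|\theta_2-z\|^2.$$

Adding the last three displays proves $\mathrm{BI}(s+2)$, and $s+2=\rho^j+1=(T-1)^{\log_2\rho}+1$. □
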